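# Mathematical study of decoupled load flow methods: convergence at very high voltage for arbitrary resistances

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fast decoupled load flow, in its versions XB and BX, and the constant active flow method (CRIC) update in turn the phases and the magnitudes of the voltages of an AC network. Their usual justification requires small resistances. We prove that this requirement is unnecessary at high voltage.

The network is any connected network of series lines with resistances $r\ge0$ and reactances $x>0$. Voltage set points may differ from the reference voltage by the order of its inverse. Reactive limits are allowed if they are enforced exactly within each reactive step. The three methods then converge from the flat start once the reference voltage exceeds a threshold, which is explicit for XB and BX.

Over all networks with $r/x\le\tan\varphi$, the worst limiting rate is exactly $\tan^2(\varphi/2)$ for BX and CRIC, and $\sin^2\varphi$ for XB. With PV and PQ nodes only, BX is in the limit at least as fast as XB on every network.

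**Key-words:** Electrical networks, fast decoupled load flow, asymptotic analysis, rate of convergence, reactive limits.

**AMS subject classifications.** 65H10, 65F10, 90C33, 94C05

## 1. Introduction

The fast decoupled load flow of Stott and Alsaç [12] has been a standard way of solving the AC power flow equations for fifty years. It corrects the phases using the active powers, then the magnitudes using the reactive powers, each time with a fixed sparse matrix. The original choice of matrices is called XB. Van Amerongen [1] found by experiment that another choice, called BX, behaves better when the ratios $r/x$ are large. In the CRIC method of Carpentier [4], the reactive step is computed as if the active flow on each line were constant.

Explaining why such methods converge is the stated motivation of Bonnans' study of very high voltage networks [2]. His analysis of the AC problem [3] lets the reference voltage tend to infinity and also takes the resistances to be small. The second hypothesis is what decouples the limit equations. Without it the active and reactive equations remain coupled however high the voltage is.

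The earlier sufficient conditions of Wu [13] also restrict the ratios $r/x$. The work closest to ours is that of Monticelli, Garcia and Saavedra [10]. They interpreted XB and BX as approximate block eliminations, and showed that at the flat state the approximation is exact for radial networks and for uniform $r/x$. For other networks they relied on tests. Reactive limits are treated experimentally in [5]. More recent convergence theorems concern other iterations, on lossless networks [11] or networks without PV nodes [7]. We know of no convergence theorem for the decoupled methods on general meshed networks with unrestricted ratios.

This paper gives one. For networks of series lines with $r\ge0$ and $x>0$ we prove the following.

1. XB, BX and CRIC converge from the flat start at sufficiently high voltage, whatever the topology and the ratios (Theorem 6.3). Set points are scaled as in section 3. Any monotone voltage control is allowed, provided that the reactive step enforces it exactly.
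2. The worst limiting rates have closed forms. With PV and PQ nodes, BX is never slower than XB in the limit (Theorem 5.4).
3. In the same limit, with PV and PQ nodes, a rule that builds the two matrices line by line converges on all networks if and only if it converges on each single line (Corollary 5.2).
4. At finite voltage, local convergence holds when an index of the solution is below a bound that depends only on the ratios (Theorem 6.2). If all nodes consume power, a bound on the largest voltage deviation suffices, whatever the size of the network (Corollary 7.1).

The rates are sharp. The thresholds are conservative, and we make no claim near voltage collapse.

The main point is that the matrix with weights $1/x$ is an *upper bound* of the exact reduced matrix on every network. In the limit, BX is therefore a proximal gradient method for a convex potential. The variational formula behind this is a network form of the principles of Cherkaev and Gibiansky [6]. A convex potential for voltage control on linearized radial networks appears in [8]. Theorem 5.1 is a criterion of Ostrowski–Reich type, related to the theory of Uzawa iterations [14]. Our index is a discrete Sobolev multiplier norm [9].

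Section 2 states the problem and the algorithms, and section 3 introduces the limit problem. Section 4 contains the estimates for the nonlinear terms. We study the limit iterations in section 5 and the actual ones in section 6. Section 7 returns to physical quantities.

**Table of notations**

- $\mathcal S=\{1,\dots,n\}$: nodes other than the reference node $0$. Vectors indexed by $\mathcal S$ are extended by $0$ at node $0$.
- $\nabla u=u_k-u_l$ and $\tilde u=(u_k+u_l)/2$: difference and mean on a line $\ell=(k,l)$.
- $c_\ell=|r_\ell+ix_\ell|^{-1}$, $\varphi_\ell=\arctan(r_\ell/x_\ell)$, $b_\ell=c_\ell\cos\varphi_\ell$, $g_\ell=c_\ell\sin\varphi_\ell$.
- $L,B,G,X$: symmetric $n\times n$ matrices of the forms $\sum_\ell\omega_\ell(\nabla u)^2$, with weights $\omega=c,\ b,\ g,\ 1/x$ respectively.
- $A=B+iG$.
- $\|u\|_M=(\bar u^tMu)^{1/2}$, $\|u\|=\|u\|_L$, $\|f\|_*=\|f\|_{L^{-1}}$.
- $R=\max_k(L^{-1})_{kk}$.

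Products, quotients and functions of vectors are taken componentwise.

## 2. Setting of the problem and of the algorithms

The network is connected and consists of series lines. We assume that

$$
(H1)\qquad 0\le\varphi_-\le\varphi_\ell\le\varphi_+<\pi/2\quad\text{for every line }\ell .
$$

Such bounds exist as soon as $r_\ell\ge0$ and $x_\ell>0$. Set $\kappa:=\cos\varphi_+$. Since $1/x_\ell=c_\ell/\cos\varphi_\ell$, we have

$$
\kappa L\preceq B\preceq L\preceq X\preceq\kappa^{-1}L,\qquad
\frac1{x_\ell}-b_\ell=b_\ell\tan^2\varphi_\ell=\frac{\sin^2\varphi_\ell}{x_\ell}. \tag{1}
$$

Voltages are measured in units of the voltage of node $0$. The complex voltage over $\mathcal S$ is $U=Ve^{i\theta}$ with $V=1+v$, and the unknown is $z:=v+i\theta\in\mathbb C^n$. The active and reactive inputs $P(z)$ and $Q(z)$ are given by

$$
F(z):=Q(z)+iP(z)=\bar U\cdot A(U-1).
$$

The *power flow problem* is

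$$
(\mathcal P)\qquad P(z)=p;\qquad (v_k,-Q_k(z))\in\Gamma_k,\quad k\in\mathcal S,
$$

where $p\in\mathbb R^n$ and

$$
(H2)\qquad \text{each }\Gamma_k\subset\mathbb R^2\text{ is a maximal monotone graph.}
$$

Equivalently, $\Gamma_k$ is the subdifferential of a closed proper convex function $\Psi_k$. A horizontal line gives a PQ node, where the reactive input is prescribed. A vertical line gives a PV node, where the magnitude is prescribed. A vertical segment with two horizontal half-lines gives a generator with reactive limits. Droop controls, with or without a dead band, also satisfy (H2).

By the *classical case* we mean that all nodes of $\mathcal S$ are PV or PQ. We then denote the set of PQ nodes by $\mathcal L$, and the space of real vectors supported in $\mathcal L$ by $\mathbb R^{\mathcal L}$.

Let $B'$ and $B''$ be symmetric positive definite. An iteration of the *fast decoupled method* consists of an active step followed by a reactive step:

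$$
B'(\theta^+-\theta)=\frac{p-P(v+i\theta)}{V}, \tag{2}
$$

$$
B''(v^+-v)=\frac{q^+-Q(v+i\theta^+)}{V},\qquad (v_k^+,-q_k^+)\in\Gamma_k,\quad k\in\mathcal S. \tag{3}
$$

When $V>0$, (3) is the optimality condition of a strongly convex problem, so it determines $v^+$. In the classical case we start with the prescribed magnitudes at the PV nodes, and (3) is the usual linear system over $\mathcal L$. The versions BX, XB, BB and XX are named after the pair $(B',B'')$.

We use the following form of the constant active flow method. Put $t=\theta_k-\theta_l$. The power entering line $\ell=(k,l)$ at node $k$ is

$$
Q_{kl}+iP_{kl}=c_\ell e^{i\varphi_\ell}(V_k^2-V_kV_le^{-it}).
$$

Let $V$ vary in a direction $u$, and let $t$ vary so that $P_{kl}$ remains constant. Multiplying the differential by $e^{i(t-\varphi_\ell)}$ and taking real parts, we get

$$
\delta Q_{kl}=c_\ell\,\frac{(2V_k\cos t-V_l)u_k-V_ku_l}{\cos(t-\varphi_\ell)}. \tag{4}
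$$

Define $(K(z)u)_k:=\sum_l\delta Q_{kl}$ and $H(z):=\partial P/\partial\theta$. By *CRIC* we mean (2)–(3) without the divisions by $V$, with $H(v+i\theta)$ in place of $B'$ and $K(v+i\theta^+)$ in place of $B''$.

## 3. The very high voltage approximation

Following [2], we let the reference voltage be $V^R=\varepsilon^{-1/2}$ and keep the physical powers fixed. We also keep the impedances fixed. In our units this gives the problem $(\mathcal P_\varepsilon)$, which is $(\mathcal P)$ with data

$$
p=\varepsilon\hat p,\qquad \Gamma_k=\varepsilon\hat\Gamma_k ,
$$

where the $\hat\Gamma_k=\partial\hat\Psi_k$ satisfy (H2). Both coordinates of the graphs are scaled. A set point $v_k=\varepsilon d_k$ thus corresponds to the physical voltage $V^R+d_k/V^R$.

The *flat start* is $\varepsilon\hat z^0$, where $\hat z^0_k=d_k$ at nodes with a set point and $\hat z^0_k=0$ elsewhere.

Since $F(0)=0$ and $F'(0)=A$, the *limit problem* for $z/\varepsilon$ is

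$$
(\mathcal P_0)\qquad Gv+B\theta=\hat p;\qquad \big(v_k,-(Bv-G\theta)_k\big)\in\hat\Gamma_k,\quad k\in\mathcal S .
$$

It is not decoupled unless $G=0$. Nevertheless it derives from a potential. Set

$$
\Sigma:=B+GB^{-1}G .
$$

LEMMA 3.1. *Problem $(\mathcal P_0)$ has a unique solution $\hat z$. Its real part minimizes*

$$
\tfrac12v^t\Sigma v-v^tGB^{-1}\hat p+\sum_k\hat\Psi_k(v_k).
$$

*Proof.* The first equation gives $\theta=B^{-1}(\hat p-Gv)$, whence $Bv-G\theta=\Sigma v-GB^{-1}\hat p$. The remaining relations are the optimality conditions of the above function, which is closed, proper and strongly convex. □

## 4. Mathematical tools

We need to bound $N(z):=F(z)-Az$ with constants that do not depend on the network. Define the *index* of $h\in\mathbb C^n$ as

$$
\mu(h):=\max_{u\ne0}\frac{\|hu\|}{\|u\|}.
$$

This is the largest singular value of $L^{1/2}\operatorname{diag}(h)L^{-1/2}$. Being an operator norm, it satisfies $\mu(hh')\le\mu(h)\mu(h')$, $\mu(1)=1$ and $|h_k|\le\mu(h)$. It is invariant under conjugation, so $\mu(\operatorname{Re}h)$ and $\mu(\operatorname{Im}h)$ are at most $\mu(h)$. By duality $\|hf\|_*\le\mu(h)\|f\|_*$.

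We will also use the bound $\|Au\|_*\le\|u\|$ and the product rule

$$
\nabla(hu)=\tilde h\,\nabla u+\tilde u\,\nabla h. \tag{5}
$$

LEMMA 4.1. *For all $h,u\in\mathbb C^n$:*

(i) $\mu(h)\le2\sqrt R\,\|h\|$;

(ii) $\sum_\ell c_\ell|\tilde u\,\nabla h|^2\le4\mu(h)^2\|u\|^2$;

(iii) $\|u\cdot Ah\|_*\le4\mu(h)\|u\|$.

*Proof.* The Cauchy–Schwarz inequality gives $|u_k|\le\sqrt R\|u\|$, and likewise for $h$. With (5) this proves (i). For (ii), write $\tilde u\nabla h=\nabla(hu)-\tilde h\nabla u$. For (iii), let $\psi\in\mathbb C^n$. By (5),

$$
(u\psi)^tAh=\psi^tA(hu)+u^tA(h\psi)-2\sum_\ell c_\ell e^{i\varphi_\ell}\,\tilde h\,\nabla u\,\nabla\psi .
$$

The modulus of the right-hand side is at most $4\mu(h)\|u\|\|\psi\|$. □

LEMMA 4.2. *If $\mu(z)$ and $\mu(z')$ are at most $m\le1/40$, then*

$$
\|N(z)-N(z')\|_*\le8m\|z-z'\|.
$$

*Proof.* The set $\{\mu\le m\}$ is convex, so it suffices to bound the derivative of $N$ on it. From

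$$
U-1=z+(e^{i\theta}-1-i\theta)+v(e^{i\theta}-1)
$$

we get $\mu(U-1)\le(1+m)(e^m-1)\le1.04\,m$.

Next, $dU=e^{i\theta}(dz+iv\,d\theta)$ and $\|d\theta\|\le\|dz\|$. Hence

$$
\|dU-dz\|\le\big((1+m)e^m-1\big)\|dz\|\le2.04\,m\|dz\|,\qquad \|dU\|\le1.06\|dz\| .
$$

Finally,

$$
dN=\overline{dU}\cdot A(U-1)+(\bar U-1)\cdot A\,dU+A(dU-dz).
$$

By Lemma 4.1(iii), $\|dN\|_*\le(5\times1.04\times1.06+2.04)\,m\|dz\|\le8m\|dz\|$. □

## 5. Study of the limit iterations

Let $e=u+i\eta$ be the difference between an iterate and a solution. We will see in section 6 that an active step and a reactive step act on $e$ respectively as follows:

$$
B'(\eta^+-\eta)+B\eta+Gu+f=0, \tag{6}
$$

$$
B''(u^+-u)+Bu-G\eta+\xi+f=0,\qquad \xi^tu^+\ge0. \tag{7}
$$

In each relation $(\eta,u)$ is the error just before the step, and $f$ is a remainder due to the nonlinear terms. The vector $\xi$ comes from the graphs $\Gamma_k$.

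The *limit iteration* is obtained for $f=0$. In the classical case, $u$ and $u^+$ lie in $\mathbb R^{\mathcal L}$ and $\xi$ vanishes on $\mathcal L$. The limit iteration is then a linear map $T$ of $\mathbb R^n\times\mathbb R^{\mathcal L}$. We say that it *converges* if its spectral radius is less than $1$.

THEOREM 5.1. *In the classical case, the limit iteration converges if and only if the form*

$$
\mathcal E(e):=\eta^t(2B'-B)\eta+u^t(2B''-B)u-2\eta^tGu
$$

*is positive definite on $\mathbb R^n\times\mathbb R^{\mathcal L}$.*

*Proof.* Multiply (6) by $2(\eta^++\eta)^t$. Multiply (7), in which the phase error is now $\eta^+$, by $2(u^++u)^t$. We have

$$
2(\eta^++\eta)^tB\eta=\|\eta^++\eta\|_B^2-\|\eta^+\|_B^2+\|\eta\|_B^2 ,
$$

and the same identity holds for $u$. When we add the two equations the terms $\eta^{+t}Gu$ cancel, which leaves

$$
\mathcal E(e)-\mathcal E(Te)=\|e+Te\|_B^2. \tag{8}
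$$

If $T$ converges, then $\mathcal E(e)=\sum_{j\ge0}\|T^j(e+Te)\|_B^2$. This is positive for $e\ne0$, because $-1$ is not an eigenvalue.

Conversely, let $\mathcal E$ be positive definite. Extend (8) to Hermitian forms on the complexified space, and apply it to an eigenvector $e$ with eigenvalue $\lambda$. We get

$$
(1-|\lambda|^2)\,\mathcal E(e)=|1+\lambda|^2\|e\|_B^2 .
$$

Hence $|\lambda|<1$ unless $\lambda=-1$. In the latter case $e$ can be taken real. The two steps then give $(2B'-B)\eta=Gu$ and, on $\mathcal L$, $(2B''-B)u=G\eta$. Thus $\mathcal E(e)=0$, a contradiction. □

A *local rule* assigns to each impedance two positive weights $b'$ and $b''$, from which $B'$ and $B''$ are assembled in the same way as $B$.

COROLLARY 5.2. *Fix a local rule and a set of impedances with $r\ge0$, $x>0$. The limit iteration converges on all networks built from these impedances, for all choices of PV and PQ nodes, if and only if each impedance satisfies*

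$$
2b'>b,\qquad (2b'-b)(2b''-b)>g^2 .
$$

*This always holds for BX, XB and XX. For BB it holds if and only if $r<x$.*

*Proof.* The form $\mathcal E$ is a sum over the lines of binary forms in $(\nabla\eta,\nabla u)$. The inequalities say that each of these is positive definite, so they are sufficient. A single line ending at a PQ node shows that they are necessary. For BX and XB the product equals $b^2+2g^2$ by (1). For XX it is at least that large, and for BB it equals $b^2$. □

We now turn to the rates. Define

$$
\varrho_{BX}:=\frac{\sin^2\frac12(\varphi_+-\varphi_-)}{\cos^2\frac12(\varphi_++\varphi_-)}
=1-\frac{\cos\varphi_+\cos\varphi_-}{\cos^2\frac12(\varphi_++\varphi_-)},
\qquad \varrho_{XB}:=\sin^2\varphi_+ .
$$

Both are less than $1$. For real vectors $u$ and $\psi$, set

$$
D(u,\psi):=\sum_\ell b_\ell(\tan\varphi_\ell\,\nabla u-\nabla\psi)^2
=u^t(X-B)u-2\psi^tGu+\psi^tB\psi, \tag{9}
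$$

where the equality follows from (1).

LEMMA 5.3. *We have $u^t(X-\Sigma)u=\min_\psi D(u,\psi)$, and*

$$
0\preceq X-\Sigma\preceq\varrho_{BX}X .
$$

*Proof.* The minimum of (9) is attained at $\psi=B^{-1}Gu$. This gives the formula and the first inequality. For the second, take $\psi=(\tan\tau)u$ with $\tau=\frac12(\varphi_++\varphi_-)$. Since $b_\ell=\cos^2\varphi_\ell/x_\ell$,

$$
D(u,\psi)=\sum_\ell\frac{\sin^2(\varphi_\ell-\tau)}{\cos^2\tau}\,\frac{(\nabla u)^2}{x_\ell}\le\varrho_{BX}\,u^tXu .\qquad □
$$

**Remark.** Every cycle lies in a single block (biconnected component) of the graph. We may therefore choose a different $\tau$ in each block and still solve $\nabla\psi=\tan\tau\,\nabla u$. In all the upper bounds below, $\varrho_{BX}$ can thus be replaced by the largest of its values computed block by block. This value is $0$ for radial networks and for uniform ratios, the two cases of [10].

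THEOREM 5.4. *In the classical case, the limit iterations of BX and XB have real nonnegative eigenvalues. Their spectral radii $s_{BX}$ and $s_{XB}$ have the following properties.*

(i) *$s_{BX}\le\varrho_{BX}$ and $s_{XB}\le\varrho_{XB}$. For all $\varphi_\pm$, each bound is attained by a network satisfying (H1).*

(ii) *$s_{BX}\le s_{XB}$, with equality when there is no PV node. Changing a PQ node into a PV node cannot increase $s_{BX}$ and cannot decrease $s_{XB}$.*

*Proof.* For BX we have $\eta^+=-B^{-1}Gu$, and then $Xu^+=(X-\Sigma)u$ on $\mathcal L$.

For XB we compose the two steps in the opposite order, which does not change the eigenvalues. The reactive step gives the minimizer $u^+$ of $D(\eta,\cdot)$ over $\mathbb R^{\mathcal L}$. The active step then gives $X\eta^+=(X-B)\eta-Gu^+$. This right-hand side is half the gradient of $\eta\mapsto\min_{\psi\in\mathbb R^{\mathcal L}}D(\eta,\psi)$.

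In both cases the nonzero eigenvalues are therefore those of a positive semidefinite form relative to $X$, and

$$
s_{BX}=\max_{u\in\mathbb R^{\mathcal L}\setminus\{0\}}\ \min_{\psi\in\mathbb R^n}\frac{D(u,\psi)}{u^tXu},
\qquad
s_{XB}=\max_{u\in\mathbb R^n\setminus\{0\}}\ \min_{\psi\in\mathbb R^{\mathcal L}}\frac{D(u,\psi)}{u^tXu},
$$

with $s_{BX}=0$ if $\mathcal L$ is empty. Point (ii) follows. The bounds in (i) come from Lemma 5.3 and from the choice $\psi=0$.

A single line of angle $\varphi_+$ ending at a PV node has $s_{XB}=\sin^2\varphi_+$. For BX, take the cycle $0,1,2,3$ with PQ nodes and $c_\ell=1$. Give the angle $\varphi_+$ to the path $0,1,2$ and the angle $\varphi_-$ to the path $0,3,2$. For $u=(1,2,1)$ the minimizer $\psi$ is a multiple of $u$, and the quotient equals

$$
\frac{\sin^2(\varphi_+-\varphi_-)}{(\cos\varphi_++\cos\varphi_-)^2}=\varrho_{BX}.\qquad □
$$

These bounds remain valid with monotone controls, and they are stable under perturbation. To treat both versions together, call a *cycle* a step with matrix $B$ followed by a step with matrix $X$, and set

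$$
(a,w,\varrho):=
\begin{cases}
(\|\eta\|_B,\ \|u\|_X,\ \varrho_{BX})&\text{for BX},\\
(\|u\|_B,\ \|\eta\|_X,\ \varrho_{XB})&\text{for XB}.
\end{cases}
$$

LEMMA 5.5. *Consider a cycle of steps of the form (6), (7), with successive remainders $f$ and $f'$. Then*

$$
a^+\le w+\|f\|_{B^{-1}},\qquad w^+\le\varrho\,w+\|f\|_{B^{-1}}+\|f'\|_{X^{-1}} .
$$

*Proof.* Put $s=\sin\varphi_+$. By (1) and the Cauchy–Schwarz inequality,

$$
|\psi^tG\chi|\le s\,\|\psi\|_B\|\chi\|_X\quad\text{for all }\psi,\chi. \tag{10}
$$

For BX, (6) reads $\eta^+=-B^{-1}(Gu+f)$, and (10) gives the bound on $a^+$. Substituting in (7), we obtain

$$
Xu^++\xi=(X-\Sigma)u-GB^{-1}f-f' .
$$

Multiply by $u^{+t}$. The bound on $w^+$ follows from $\xi^tu^+\ge0$, Lemma 5.3 and (10).

For XB, multiplying (7) by $u^{+t}$ gives

$$
(a^+)^2\le u^{+t}G\eta+a^+\|f\|_{B^{-1}} .
$$

With (10) this bounds $a^+$. With (9) it also gives

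$$
D(\eta,u^+)\le s^2w^2-(a^+)^2+2a^+\|f\|_{B^{-1}}\le s^2w^2+\|f\|_{B^{-1}}^2 .
$$

Now multiply (6) by $\eta^{+t}$:

$$
(w^+)^2=\sum_\ell b_\ell\tan\varphi_\ell\,\nabla\eta^+\,(\tan\varphi_\ell\,\nabla\eta-\nabla u^+)-\eta^{+t}f' .
$$

Therefore

$$
w^+\le s\,D(\eta,u^+)^{1/2}+\|f'\|_{X^{-1}}\le s^2w+s\|f\|_{B^{-1}}+\|f'\|_{X^{-1}}.\qquad □
$$

## 6. Convergence of the nonlinear algorithms

In this section (H1) and (H2) hold. Except in Proposition 6.4, the method is BX, XB or CRIC. For CRIC we use in (6) and (7) the matrices of BX, and we define $(a,w,\varrho)$ as for BX.

LEMMA 6.1. *There is a constant $\gamma\ge40$, equal to $40$ for BX and XB and depending only on $\varphi_+$ for CRIC, with the following property. Let $z^*$ solve $(\mathcal P)$, and let $\mu(z)$ and $\mu(z^*)$ be at most $m\le\kappa/\gamma$. Then an active or reactive step from $z$ is well defined. It acts on $e=z-z^*$ according to (6) or (7), with*

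$$
\|f\|_*\le\tfrac14\gamma m\|e\| .
$$

*Proof.* Consider BX and XB. We have $V\ge1-m>0$, so the steps are well defined. Set $\xi:=(Q(z^*)-q^+)/V$. By (H2), $\xi_ku_k^+\ge0$ for all $k$. Then (2) and (3) become (6) and (7), where $f$ is respectively the imaginary or the real part of

$$
\frac{F(z)-F(z^*)}V-Ae=\frac{N(z)-N(z^*)}V+\Big(\frac1V-1\Big)Ae .
$$

Since $\mu(1/V-1)\le m/(1-m)$, Lemma 4.2 bounds the norm of this vector by $9m\|e\|/(1-m)\le10m\|e\|$.

Consider now CRIC. The constants in $O(\cdot)$ will depend only on $\varphi_+$. By Lemma 4.2, $\|(H(z)-B)\psi\|_*\le8m\|\psi\|$. We show that similarly $\|(K(z)-X)\psi\|_*=O(m)\|\psi\|$.

By (4), the contribution of line $\ell$ to $\chi^tK(z)\psi$ has the form

$$
c_\ell\big(k_1\nabla\psi\nabla\chi+k_2\,\tilde\psi\,\nabla\chi+k_3\,\tilde\chi\,\nabla\psi+k_4\,\tilde\psi\tilde\chi\big).
$$

The $k_j$ are smooth functions of $(\tilde v,\nabla z,\varphi_\ell)$. Their derivatives up to order two are $O(1)$, because the denominators in (4) are at least $\kappa-2m\ge\kappa/2$. When $\nabla z=0$ we have $k_1=(1+\tilde v)/\cos\varphi_\ell$ and $k_2=k_3=k_4=0$. Reversing the orientation of the line shows that $k_4$ is even in $\nabla z$. Hence

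$$
k_1=1/\cos\varphi_\ell+O(m),\qquad k_2,k_3=O(|\nabla z|),\qquad k_4=O(|\nabla z|^2).
$$

The estimate for $K-X$ now follows from Lemma 4.1(ii) and the Cauchy–Schwarz inequality.

For $\gamma$ large enough, both $\psi^tH\psi$ and $\psi^tK\psi$ are thus at least $\frac\kappa2\|\psi\|^2$. Each step is then a strongly monotone problem and has a unique solution. Take $\xi:=Q(z^*)-q^+$. Multiplying the equation of the step by the new error $\eta^+$ or $u^+$ shows that this error is $O(\|e\|)$. The remainders are

$$
(H-B)(\eta^+-\eta)+\operatorname{Im}\big(N(z)-N(z^*)\big),\qquad
(K-X)(u^+-u)+\operatorname{Re}\big(N(z)-N(z^*)\big).
$$

Both are $O(m\|e\|)$, and we conclude by increasing $\gamma$ if necessary. □

For $\lambda\in(\varrho,1)$ define

$$
m_\lambda:=\kappa\,\lambda(\lambda-\varrho)/\gamma .
$$

This number depends on the network only through $\varphi_\pm$.

THEOREM 6.2. *Let $z^*$ solve $(\mathcal P)$ and let $\lambda\in(\varrho,1)$. Assume that the starting point $z^0$ satisfies*

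$$
\mu(z^*)+\frac{8\sqrt R}{\kappa}\|z^0-z^*\|\le m_\lambda. \tag{11}
$$

*Then the iterates are well defined, and*

$$
\|z^j-z^*\|\le\frac4\kappa\,\lambda^{j-1}\|z^0-z^*\|,\qquad j\ge1 .
$$

*Proof.* Set $e^0:=z^0-z^*$ and $E_0:=2\kappa^{-1/2}\|e^0\|$. By (1), $\kappa\|e\|^2\le a^2+w^2$.

Call a point *admissible* if $w\le E_0$ and $a\le\frac32E_0$. Such a point has $\|e\|\le4\|e^0\|/\kappa$, so its index is at most $m_\lambda$ by (11) and Lemma 4.1(i). Lemma 6.1 therefore applies to a step from this point. With (1) it gives

$$
\|f\|_{X^{-1}}\le\|f\|_{B^{-1}}\le\tfrac14\lambda(\lambda-\varrho)\,(a^2+w^2)^{1/2}. \tag{12}
$$

At the starting point, $a\le E_0$ and $w\le E_0$. For BX and CRIC the first cycle begins there. For XB it begins after one active step. That step leaves $a$ unchanged, and by (6), (10) and Lemma 6.1,

$$
\|\eta^1\|_X\le\|\eta^0\|_X+\|u^0\|_B+\tfrac14\|e^0\|\le E_0 .
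$$

So in all cases $a\le E_0$ and $w\le E_0$ when the first cycle begins.

Suppose that a cycle begins at an admissible point with $w\le E$ and $a\le3E/(2\lambda)$, where $E\le E_0$. Then $(a^2+w^2)^{1/2}\le2E/\lambda$, and (12) gives

$$
\|f\|_{B^{-1}}\le\tfrac12(\lambda-\varrho)E .
$$

By Lemma 5.5, $a^+\le\frac32E$. The intermediate point is thus admissible, and (12) gives $\|f'\|_{X^{-1}}\le\frac12(\lambda-\varrho)E$. By Lemma 5.5 again, $w^+\le\lambda E$. The next cycle therefore satisfies the same assumptions with $\lambda E$ in place of $E$.

By induction, after $j\ge1$ cycles we have $w\le\lambda^jE_0$ and $a\le\frac32\lambda^{j-1}E_0$. The iterate $z^j$ is the end of cycle $j$ for BX and CRIC, and its intermediate point for XB. In either case $(a^2+w^2)^{1/2}\le2\lambda^{j-1}E_0$, which is the desired estimate. □

**Remarks.**

(a) For BX and XB, small shunts can be included in $F$ without changing $B'$ or $B''$. They add a term $yV^2$ with $y\in\mathbb C^n$. Let $\sigma$ be the spectral norm of $L^{-1/2}\operatorname{diag}(y)L^{-1/2}$. The remainder gains the term $y(V+V^*)u/V$, of norm at most $2.5\,\sigma\|e\|$. The theorem then holds with $\sigma/4$ added to the left-hand side of (11).

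(b) The factor $\kappa$ in $m_\lambda$ is needed. Take one line of angle $\varphi$ ending at a PV node with $V=1$, so that $\varrho_{BX}=0$. The derivative of the BX iteration is $1-\cos\theta^*-\tan\varphi\sin\theta^*$. For $\theta^*=2\cos\varphi$ it tends to $-2$ as $\varphi\to\pi/2$.

(c) The index cannot in general be replaced by $\max_k|z_k^*|$. Take the lossless path $0,1,2$ with PQ nodes and weights $b=1$ and $b=M$. Choose the data so that $z^*=(0,it)$ is a solution, with $t>0$ arbitrarily small. The active inputs determine the active flows, so the Schur complement of $H$ in the Jacobian is $K$. By (4),

$$
\det K=\alpha+\alpha^2-\beta^2,\qquad \beta=M/\cos t,\qquad \alpha=(2\cos t-1)\beta .
$$

This is negative for large $M$. The derivative $T^*$ of the iteration (2)–(3) at $z^*$ satisfies

$$
\det(I-T^*)=\frac{\det H\,\det K}{\det B'\,\det B''}<0,
$$

so it has an eigenvalue greater than $1$.

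We can now state the main result. Recall that $\hat z$ solves the limit problem and that $\varepsilon\hat z^0$ is the flat start.

THEOREM 6.3. *Let $\lambda\in(\varrho,1)$ and $\nu:=\max(\|\hat z\|,\|\hat z^0\|)$. Assume that*

$$
28\,\varepsilon\nu\sqrt R\le\kappa\,m_\lambda. \tag{13}
$$

*Then $(\mathcal P_\varepsilon)$ has exactly one solution $z^\varepsilon$ of index at most $\kappa/40$, and*

$$
\|z^\varepsilon-\varepsilon\hat z\|\le64\,\varepsilon^2\nu^2\sqrt R/\kappa .
$$

*The iterates from the flat start are well defined and satisfy*

$$
\|z^j-z^\varepsilon\|\le\frac{12\,\varepsilon\nu}{\kappa}\,\lambda^{j-1},\qquad j\ge1 .
$$

*Proof.* Given $z$, let $\Phi(z)$ be the solution $\zeta$ of

$$
\operatorname{Im}\big(A\zeta+N(z)\big)=\varepsilon\hat p,\qquad
\big(\operatorname{Re}\zeta_k,\,-\operatorname{Re}(A\zeta+N(z))_k\big)\in\varepsilon\hat\Gamma_k,\quad k\in\mathcal S .
$$

It exists and is unique by Lemma 3.1, applied to translated data. The fixed points of $\Phi$ are the solutions of $(\mathcal P_\varepsilon)$, and $\Phi(0)=\varepsilon\hat z$.

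Let $e=\Phi(z)-\Phi(z')$. Monotonicity of the graphs gives $\operatorname{Re}\bar e^{\,t}(Ae+N(z)-N(z'))\le0$, while $\operatorname{Re}\bar e^{\,t}Ae=\|e\|_B^2\ge\kappa\|e\|^2$. By Lemma 4.2, $\Phi$ has Lipschitz constant $8m/\kappa$ on $\{\mu\le m\}$ whenever $m\le1/40$. Taking $m=\kappa/40$ proves uniqueness.

On the ball $\|z\|\le2\varepsilon\nu$ the index is at most $4\varepsilon\nu\sqrt R\le\kappa/40$. The Lipschitz constant there is at most $32\varepsilon\nu\sqrt R/\kappa<1/2$. So $\Phi$ is a contraction of this ball into itself, and its fixed point $z^\varepsilon$ satisfies the stated bound.

Finally $\|\varepsilon\hat z^0-z^\varepsilon\|\le3\varepsilon\nu$. The left-hand side of (11) is thus at most $28\varepsilon\nu\sqrt R/\kappa\le m_\lambda$, and Theorem 6.2 applies. □

No strict complementarity is needed at the reactive limits. The next statement shows that the rates cannot be improved.

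PROPOSITION 6.4. *In the classical case, consider CRIC or any method of the form (2)–(3). As $\varepsilon\to0$, the spectral radius of the derivative of the iteration at $z^\varepsilon$ tends to that of $T$. If $T$ converges, then the method converges from the flat start for all small $\varepsilon$.*

*Proof.* The iteration is a smooth function of $\varepsilon$, the phases and the magnitudes over $\mathcal L$, near the origin. At the origin its derivative with respect to the phases and magnitudes is $T$. Since $z^\varepsilon\to0$, the first claim follows from the continuity of the eigenvalues.

If $T$ converges, choose a norm in which $T$ is a strict contraction. The iteration is then uniformly contractive on a fixed ball around $0$ for small $\varepsilon$. Both $z^\varepsilon$ and the flat start tend to the center of this ball, and the second claim follows. □

## 7. Back to the physical problem

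Suppose that all set points equal the reference voltage. More generally, suppose that $(0,-\hat q_k)\in\hat\Gamma_k$ for some $\hat q\in\mathbb R^n$, and take $\hat z^0=0$. Write $\hat z=\hat v+i\hat\theta$. Monotonicity gives $\kappa\|\hat z\|^2\le\hat v^t\hat q+\hat\theta^t\hat p$, whence

$$
\nu\le\kappa^{-1}\sqrt R\,\sum_k|\hat p_k+i\hat q_k| .
$$

For BX and XB, condition (13) therefore holds as soon as

$$
(V^R)^2\ \ge\ \frac{1120}{\lambda(\lambda-\varrho)\cos^3\varphi_+}\;R\sum_k|\hat p_k+i\hat q_k| .
$$

This compares the total apparent power with $(V^R)^2/R$, which measures the short-circuit power at the weakest node.

For networks of loads, the hypotheses can be read directly from the voltages. Let $c_0$ be the sum of the $c_\ell$ over the lines incident to node $0$.

COROLLARY 7.1. *Let $z^*$ solve $(\mathcal P)$, with $P(z^*)\le0$, $Q(z^*)\le0$, positive magnitudes and phases in $(-\pi,\pi]$. Set $d:=\max_k|U_k^*-1|$, and let $\lambda\in(\varrho,1)$. For each of BX, XB and CRIC:*

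(i) *if $10d<m_\lambda$, the method converges locally to $z^*$ at rate $\lambda$;*

(ii) *if $10d\,(1+8\sqrt{Rc_0}/\kappa)\le m_\lambda$, it converges to $z^*$ at rate $\lambda$ from $z^0=0$.*

*Proof.* In both cases $d\le1/400$, and we may assume $d>0$. We show that $\mu(z^*)\le10d$.

Let $h=U^*-1$, let $\psi$ be real, and set $\chi=(\bar h+2d)\psi^2$. We have $Ah=F(z^*)/\overline{U^*}$. Each nonzero term of $-e^{-i\pi/4}\chi^tAh$ has an argument of modulus at most $\pi/4+\pi/6+\arcsin d<\pi/2$. Hence

$$
\operatorname{Re}\big(e^{-i\pi/4}\chi^tAh\big)\le0 .
$$

By (5), $\nabla\chi=\widetilde{\psi^2}\,\nabla\bar h+2(\tilde{\bar h}+2d)\tilde\psi\,\nabla\psi$. Set $J^2:=\sum_\ell c_\ell\,\widetilde{\psi^2}\,|\nabla h|^2$. Since $|\varphi_\ell-\pi/4|\le\pi/4$ and $\tilde\psi^2\le\widetilde{\psi^2}$, the above inequality gives

$$
J^2/\sqrt2\le6d\,J\,\|\psi\| .
$$

Given $u\in\mathbb C^n$, take $\psi=|u|$, so that $\|\psi\|\le\|u\|$. By (5), $\|hu\|\le d\|u\|+J$. Thus $\mu(h)\le(1+6\sqrt2)d$.

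Now $z^*=\log U^*+(e^\omega-1-\omega)$ with $\omega=\operatorname{Re}\log U^*$, and $\mu(\log U^*)\le-\log(1-\mu(h))$. Therefore

$$
\mu(z^*)\le\frac{\mu(h)}{1-\mu(h)}\le10d .
$$

Point (i) follows from Theorem 6.2. So does (ii), because $\|z^*\|\le\mu(z^*)\,\|1\|=\mu(z^*)\sqrt{c_0}$. □

For $\varphi_-=0$ we have $\varrho_{BX}=\tan^2(\varphi_+/2)$. By Theorems 5.4 and 6.3 and Proposition 6.4, the worst rates in the very high voltage limit are exactly the following, up to rounding.

| Bound on $r/x$ | BX and CRIC | XB |
|---|---|---|
| $1/3$ | $0.026$ | $0.1$ |
| $1$ | $0.172$ | $0.5$ |
| $3$ | $0.519$ | $0.9$ |

For networks of series lines at sufficiently high voltage, we conclude that:

(a) convergence of XB, BX and CRIC does not require a weak coupling between active and reactive quantities;

(b) the weights $1/x$ are essential, since the plain decoupling BB has the limiting eigenvalue $-(r/x)^2$ on a single line with a PQ node, and is unstable there when $r>x$;

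(c) the worst rate of BX depends on the spread of the ratios within the meshed parts and vanishes with it, whereas that of XB is set by the largest ratio. Together with Theorem 5.4(ii), this accounts for the advantage of BX observed in [1].

**Concluding Remark.** Series capacitors, off-nominal or phase-shifting transformers, and heuristic switching between PV and PQ types are outside our hypotheses. Within them, a failure of XB, BX or CRIC cannot be attributed to the ratios $r/x$ alone, because it disappears when the powers and the set point offsets are scaled down far enough.
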